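# ELEMENTARY PROOFS OF THE LOCAL MINIMUM CONDITIONS FOR POLYNOMIALS AND POWER SERIES IN TWO VARIABLES

Claude

*Autonomous unpublished manuscript*

V. N. Nefedov gave a test for a local minimum of a polynomial or power series in two variables in terms of its first two quasi-homogeneous forms. He also gave a procedure that always settles the question when there are only two forms. His proofs depend on a curve selection lemma, which in turn depends on elimination of variables and on fractional power series. We prove both results using only the triangle inequality, continuity and compactness. The first follows from comparing the two largest monomials at a point where the function is negative. The second reduces to asking whether a rational function of one variable is bounded below, and this yields an explicit criterion.

## 1. INTRODUCTION

Let $p(x,y)$ be a polynomial or a convergent power series that vanishes at the origin. We ask whether the origin is a point of local minimum, that is, whether $p\ge0$ near it. When the second derivatives do not decide this, one can assign weights to $x$ and $y$ and examine the terms of least weight. Their sum is called a main form. All main forms must be non-negative at a minimum, and it is sufficient that they all be positive off the coordinate axes [1].

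For Newton diagrams that meet all the axes, this sufficient condition goes back to Vasil'ev [4] (see also [5, Theorem 4.1]). Xu and Yao [6] derived it for polynomials from a theorem of Handelman. It says nothing when a main form vanishes off the axes, as in the following example from [3]:

$$p=y^2(x^2+y)^2+3x^4y^2(ax^2+y)+0.01x^8y^3. \tag{1.1}$$

Such cases are treated in [2], [3] by means of the next forms. The two main results of [3] are its Theorem 3, which uses the sign of the second form at the zeros of the first, and the complete solution for a sum of two forms in its Section 6.

In [3], the first result is deduced from statements of [1], [2]. As explained there, these rest on Lemma 7 of [1]: if there is no minimum, then $p$ is negative along a polynomial curve. That lemma is proved by elimination of variables and Newton–Puiseux expansions, and it needs a separate extension to power series. The second result uses the first, together with cancellation of common factors, four cases for root multiplicities and the construction of a test curve.

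Below, a convergent sequence takes the place of the curve (Lemma 2). The first result then follows from one inequality (Theorem 1), for polynomials and series alike. So do its refinements involving further forms (Theorem 2). The second result has a direct proof that does not use the first (Theorem 3). No result from the references is used in these proofs.

The statements of Lemma 1 and Theorems 1 and 2 are Nefedov's, as is the idea of comparing root multiplicities in Section 5. Lemma 2 applies the classical principle behind Newton's polygon, that cancellation requires two monomials of comparable size. This principle is also standard in estimates for polynomials (see [7]). We treat only two variables, as in [3]. The curve lemma itself, and the substitution method based on it in Section 5 of [3], are neither needed nor reproved.

## 2. PROBLEM STATEMENT. THE NECESSARY CONDITION

Write $z=(x,y)$ and $z^k=x^{k_1}y^{k_2}$, and put $T=(\mathbb R\setminus\{0\})^2$. Throughout,

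$$p(z)=\sum_{k\in N_p}a_kz^k,\qquad a_k\ne0,$$

is a nonzero real polynomial or power series, absolutely convergent near the origin, with $p(0)=0$. The further assumptions of [3], that $p'(0)=0$ and that the Newton polyhedron has dimension 2, will not be needed.

Let $\mathbb N_0^2$ be the set of pairs $A=(A_1,A_2)$ of coprime positive integers. For $t>0$ put $t^Az=(t^{A_1}x,t^{A_2}y)$. Grouping the terms of $p$ by their *weight* $\langle A,k\rangle=A_1k_1+A_2k_2$ gives

$$p=\varphi_1^A+\varphi_2^A+\cdots,\qquad \varphi_i^A(t^Aw)=t^{B_i}\varphi_i^A(w),\qquad 0<B_1<B_2<\cdots. \tag{2.1}$$

The $B_i$ are integers depending on $A$. The $\varphi_i^A$ are nonzero polynomials, called *$A$-quasi-homogeneous forms*; if the sum terminates, we continue it with zero forms. The polynomials $\varphi_1^A$, $A\in\mathbb N_0^2$, are the *main forms* of $p$.

Put $S_i^A=\varphi_1^A+\dots+\varphi_i^A$ and $S_0^A=0$. As $t\to0+$, uniformly for bounded $w$,

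$$(p-S_{i-1}^A)(t^Aw)=t^{B_i}\bigl(\varphi_i^A(w)+O(t)\bigr). \tag{2.2}$$

Indeed, let $w\in[-R,R]^2$ and choose $\tau>0$ so that $p$ converges absolutely at $\tau^A(R,R)$. For $t\le\tau$, the terms of weight greater than $B_i$ contribute at most a constant times $(t/\tau)^{B_i+1}$.

**Lemma 1.** Let the origin be a local minimum of $p$. If $\varphi_1^A(w)=\dots=\varphi_{i-1}^A(w)=0$, then $\varphi_i^A(w)\ge0$. In particular, taking $i=1$, all main forms are non-negative on $\mathbb R^2$.

**Proof.** We have $S_{i-1}^A(t^Aw)=0$, so the left side of (2.2) is non-negative for small $t$. Divide by $t^{B_i}$ and let $t\to0+$. ∎

## 3. THE CASE WHEN ALL MAIN FORMS ARE NON-NEGATIVE

By Lemma 1, this is the only case left to consider.

**Lemma 2.** Suppose that all main forms of $p$ are non-negative, but the origin is not a local minimum. Then there are $A\in\mathbb N_0^2$, numbers $t_n\to0+$ and points $w_n\to w\in T$ such that

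$$p(t_n^Aw_n)<0,\qquad \varphi_1^A(w)=0.$$

**Proof.** Let $M$ be the set of minimal elements of $N_p$ in the coordinatewise order. It is finite, because along $M$ the second coordinate strictly decreases as the first increases. Assign each exponent in $N_p$ to an element of $M$ that does not exceed it. This gives

$$p(z)=\sum_{k\in M}c_k(z)z^k,$$

where the $c_k$ are convergent series with $c_k(0)=a_k\ne0$. By continuity, there are $\delta\in(0,1)$ and a neighborhood $V\subset(-1,1)^2$ of the origin on which each $c_k$ has the sign of $a_k$ and

$$\delta\sum_{l\in M}|c_l(z)|<\min_{k\in M}|c_k(z)|. \tag{3.1}$$

Let $z\in V\cap T$ satisfy $p(z)<0$, and choose $k\in M$ with $|z^k|$ largest. We claim that

$$\delta\le|z^{l-k}|\le1\quad\text{for some } l\in M\setminus\{k\}. \tag{3.2}$$

Otherwise $|z^l|<\delta|z^k|$ for all $l\in M\setminus\{k\}$. The positive vector $L=(-\ln|x|,-\ln|y|)$ then satisfies $\langle L,k\rangle<\langle L,l\rangle$ for these $l$. These finitely many strict inequalities persist for a nearby rational vector, and hence for some $A'\in\mathbb N_0^2$. Every exponent in $N_p\setminus M$ has greater weight than some element of $M$, so the main form $\varphi_1^{A'}$ is the single term $a_kz^k$. This term is therefore non-negative, and $c_k(z)z^k>0$. Now (3.1) gives

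$$p(z)\ge|z^k|\Bigl(|c_k(z)|-\delta\sum_{l\in M}|c_l(z)|\Bigr)>0.$$

This contradiction proves (3.2).

Since $p$ is continuous and $T$ is dense, there are points $z_n=(x_n,y_n)\to0$ in $V\cap T$ with $p(z_n)<0$. After passing to a subsequence, they all satisfy (3.2) with the same $k,l$. Distinct minimal elements are incomparable, so $l-k=m(-A_2,A_1)$ for some $A\in\mathbb N_0^2$ and some integer $m\ne0$.

Put $t_n=|x_n|^{1/A_1}$. Then $z_n=t_n^Aw_n$ with $w_n=(\pm1,s_n)$, and $|z_n^{l-k}|=|s_n|^{mA_1}$. By (3.2), $\delta\le|s_n|\le1/\delta$, so a subsequence of $w_n$ converges to a point $w\in T$. Finally, (2.2) with $i=1$ gives $\varphi_1^A(w)\le0$, and hence $\varphi_1^A(w)=0$. ∎

## 4. USING THE SECOND AND SUBSEQUENT FORMS

Let $A_p$ be the set of those $A\in\mathbb N_0^2$ for which $\varphi_1^A$ has a zero in $T$. Following [3], we introduce two conditions:

(C1)$_A$ $\quad\varphi_2^A<0$ at some zero of $\varphi_1^A$ in $\mathbb R^2$;

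(C2)$_A$ $\quad\varphi_2^A>0$ at every zero of $\varphi_1^A$ in $T$.

**Theorem 1** ([3, Theorem 3 and Remark 8]). Let all main forms of the polynomial or power series $p$ be non-negative.

1) If (C1)$_A$ holds for some $A\in A_p$, then the origin is not a local minimum of $p$.

2) If (C2)$_A$ holds for every $A\in A_p$, and in particular if $A_p=\varnothing$, then the origin is a local minimum of $p$.

**Proof.** Part 1) is Lemma 1 with $i=2$. If the conclusion of 2) fails, take $A,t_n,w_n,w$ from Lemma 2. Then $A\in A_p$ and $\varphi_2^A(w)>0$. Since $\varphi_1^A\ge0$, formula (2.2) gives, for large $n$,

$$0>p(t_n^Aw_n)\ge(p-\varphi_1^A)(t_n^Aw_n)=t_n^{B_2}\bigl(\varphi_2^A(w)+o(1)\bigr)>0,$$

a contradiction. ∎

**Remark 1.** Let us check that this is the full statement of [3]. Non-negativity of the main forms is a standing assumption of Section 4 there. Part 2) is stated there with the additional requirement that (C1)$_A$ fail, which we did not need.

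The set $A_p$ is defined in [3] through the *characteristic polynomial* $h$, given by

$$\varphi_1^A=x^\alpha y^\beta h(u),\qquad u=x^{-A_2}y^{A_1},\qquad h(0)\ne0.$$

The requirement is that $h$ be non-negative, have at least three terms and have a real root. This gives the same set. Since $u$ maps $T$ onto $\mathbb R\setminus\{0\}$, the form $\varphi_1^A$ has a zero in $T$ exactly when $h$ has a real root. The other two requirements then hold automatically. Taking $x=\pm1$ and small $y$ in $\varphi_1^A\ge0$ shows that $\alpha,\beta$ are even, so $h\ge0$. A real root of $h$ is thus nonzero and multiple, which is impossible with fewer than three terms.

**Example 1.** For (1.1), the main forms are $y^4$, $x^4y^2$ and $y^2(x^2+y)^2$. Thus $A_p$ consists of $A=(1,2)$ alone. The zeros of $\varphi_1^A$ in $T$ are the points $t^A(\pm1,-1)$, and $\varphi_2^A(\pm1,-1)=3(a-1)$. The origin is a local minimum for $a>1$ and is not one for $a<1$.

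The same argument applies to any number of forms.

**Theorem 2** (cf. [3, Theorems 2 and 4]). Let all main forms of $p$ be non-negative. Suppose that for each $A\in A_p$ there is $j\ge2$ such that:

1) the origin is a local minimum of each of $S_1^A,\dots,S_{j-1}^A$;

2) $\varphi_j^A>0$ at every common zero of $\varphi_1^A,\dots,\varphi_{j-1}^A$ in $T$.

Then the origin is a local minimum of $p$.

**Proof.** Otherwise take $A,t_n,w_n,w$ from Lemma 2. By 2), there is a least index $i$ with $\varphi_i^A(w)\ne0$, and $2\le i\le j$. Moreover $\varphi_i^A(w)>0$: this follows from 2) if $i=j$, and from Lemma 1 applied to $S_i^A$ if $i<j$. By 1) and (2.2), for large $n$,

$$0>p(t_n^Aw_n)\ge(p-S_{i-1}^A)(t_n^Aw_n)=t_n^{B_i}\bigl(\varphi_i^A(w)+o(1)\bigr)>0,$$

a contradiction. ∎

Theorem 4 of [3] is the case in which, for each $A$, either $j=2$, or $j=3$ and $\varphi_2^A\ge0$.

## 5. THE CASE OF EXACTLY TWO QUASI-HOMOGENEOUS FORMS

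Now let $p=\varphi_1^A+\varphi_2^A$ for some $A\in\mathbb N_0^2$, with both forms nonzero. Nothing is assumed about the signs of the main forms.

Let $Q$ be the boundary of the square $[-1,1]^2$. Every $z\ne0$ can be written as

$$z=t^Aw,\qquad w\in Q,\qquad t=\max\{|x|^{1/A_1},|y|^{1/A_2}\}. \tag{5.1}$$

The sides of $Q$ lie on the four lines $w(s)=(\pm1,s)$ and $w(s)=(s,\pm1)$. On each line put

$$f(s)=\varphi_1^A(w(s)),\qquad g(s)=\varphi_2^A(w(s)).$$

These polynomials are nonzero, because distinct terms of a form differ in both exponents. With $d=B_2-B_1>0$ we have

$$p(t^Aw(s))=t^{B_1}\bigl(f(s)+t^dg(s)\bigr). \tag{5.2}$$

**Theorem 3.** The origin is a local minimum of $p=\varphi_1^A+\varphi_2^A$ if and only if the following conditions hold on each of the four lines:

1) $f\ge0$ on $\mathbb R$;

2) whenever $s_0\in\mathbb R$ has multiplicity $\mu$ in $f$ and multiplicity $\nu<\mu$ in $g$, the number $\nu$ is even and $g^{(\nu)}(s_0)>0$.

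Here $\nu=0$ means that $g(s_0)\ne0$.

**Proof. Necessity.** Condition 1) follows from Lemma 1. Let $s_0,\mu,\nu$ be as in 2). By (5.2), we can fix $t>0$ so small that $f+t^dg\ge0$ on $[s_0-1,s_0+1]$. The first nonzero derivative of this polynomial at $s_0$ has order $\nu$ and equals $t^dg^{(\nu)}(s_0)$. Hence its order is even and its value is positive.

**Sufficiency.** At each real point, $g/f$ has either a finite limit or a pole. Near a pole, $f$ and $g$ are non-negative by 1) and 2), so $g/f\to+\infty$. By compactness, $g/f$ is bounded below on $[-1,1]$ wherever it is defined. Thus there is $C>0$, common to the four lines, such that $g\ge-Cf$ on $[-1,1]$; at the roots of $f$ this holds by continuity. By (5.2),

$$p(t^Aw(s))\ge t^{B_1}(1-Ct^d)f(s)\ge0\qquad\text{for } |s|\le1,\ \ 0<t\le C^{-1/d}.$$

By (5.1), these points fill a punctured neighborhood of the origin. ∎

Theorem 3 gives the decision procedure sought in Section 6 of [3]. Like the procedure there, it needs only the real roots of polynomials in one variable, their multiplicities, and signs at those roots.

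**Algorithm 1**

**Step 1.** For each of the four lines, find the real roots of $f$ and their multiplicities $\mu$. If some $\mu$ is odd, or some $f$ has a negative leading coefficient, there is no local minimum.

**Step 2.** At each root $s_0$, find the first nonzero number, if any, among $g(s_0),g'(s_0),\dots,g^{(\mu-1)}(s_0)$. If it is negative or is a derivative of odd order, there is no local minimum.

**Step 3.** If neither step has excluded a minimum, the origin is a local minimum.

**Example 2.** Let $p=(y-x^2)^4+cx^m(y-x^2)^\nu$, where $c\ne0$ and $m,\nu\ge0$ are integers with $m+2\nu>8$. Here $A=(1,2)$. On the four lines the first form vanishes only at $(\pm1,1)$, always with $\mu=4$. The origin is therefore a local minimum exactly when either $\nu\ge4$, or $\nu$ and $m$ are even and $c>0$.

**Remark 2.** The square also gives a direct way to check the hypotheses of Theorem 1. The set $A_p$ is finite, since each of its vectors is orthogonal to the difference of two distinct minimal exponents. By (5.1), conditions (C1)$_A$ and (C2)$_A$ depend only on the signs of $\varphi_2^A$ at the finitely many zeros of $\varphi_1^A$ on $Q$. This replaces Assertions 3–5 of [3] and the accompanying parity cases.
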